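\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumptions}
\newcommand{\pf}{\paragraph*{Proof}}
\newcommand{\carre}{\hfill$\Box$}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Horizon-Free Regret for Randomized Network Resource Allocation with Long-Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online reservation problem of Sid-Ali et al. Resources are reserved at linked servers before the job requests arrive, and the cost of transferring and blocking jobs must respect a long-term budget. The benchmark is the cheapest fixed distribution over reservations that meets the budget on every window of $K$ slots. The existing regret bounds grow at least like $\sqrt T$ with the horizon $T$. Under the same assumptions, we give a policy whose cumulative expected constraint violation is never positive and whose regret, on any fixed network, is $O(K)$ for all $T$. On every time interval, the same policy has regret $O(K+\sqrt K\log T)$ against the benchmark of that interval. A two-server example shows that both rates are optimal, even when a violation of the same order is allowed. A second policy does not know $K$, never has positive violation, and has regret $O(K\log(K+1))$ for all $K$ and $T$ at once.
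\end{abstract}

\section{Introduction}

In online optimization with long-term constraints, a decision maker acts before seeing the data of the current slot, and has to keep its total cost low while meeting a budget on average. The data are arbitrary, and performance is measured by the \textit{regret} against a fixed decision chosen in hindsight. If that decision has to meet the budget only over the whole horizon $T$, regret and constraint violation cannot both be sublinear \cite{MTY}. If it has to meet the budget in every slot, both can be of order $\sqrt T$ up to logarithms \cite{NY,SV}. Liakopoulos et al. \cite{Lia} introduced the intermediate \textit{$K$-benchmark}, which meets the budget on every window of $K$ slots. They obtained regret $O(KT/V+\sqrt T)$ and violation $O(\sqrt{VT})$, where $V$ is a tuning parameter.

Sid-Ali et al. \cite{SA} brought this benchmark to resource reservation in networks with job transfers. Their main theorem bounds the regret of a saddle-point method with step sizes $\alpha,\mu$ by $O(\mu KT+\alpha T+1/\alpha+K^2)$. The accompanying violation bound has order at least $1/\mu$, so the two bounds add up to at least order $\sqrt{KT}+K^2$. A recent version \cite{SA2} replaces the term $K^2$ by $K$. In a related knapsack model, Braverman et al. obtained regret $\tilde O(\sqrt{KT})$ \cite{Br1}, and then $O((D+\sqrt T)\sqrt{\log F})$ against $F$ experts whose cumulative spending stays within $D$ of a schedule \cite{Br2}. A window constraint corresponds to $D=O(K)$, and this is the best rate we know of. The term $\sqrt T$ is removed in \cite{Br2} when the current data are revealed \textit{before} the decision. A fixed objective with shrinking feasible sets, again revealed before the decision, is treated in \cite{SC}.

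We show that in the model of \cite{SA} the horizon can be removed without any lookahead. The reservation cost does not change over time and there are finitely many possible requests, and we use both facts. For a fixed network we prove the following.
\begin{itemize}
\item Regret $O(K)$ is attainable for all $T$, with no positive cumulative violation at any time.
\item The same policy has regret $O(K+\sqrt K\log T)$ on every interval, against a benchmark that has to be feasible only on that interval. A burst of requests therefore does not weaken the guarantee at other times.
\item Without knowledge of $K$, regret $O(K\log(K+1))$ is attainable for all $K$ and $T$ simultaneously, again with no positive violation.
\item The first two rates cannot be improved.
\end{itemize}

Section \ref{model} recalls the network model and Section \ref{rand} its randomized formulation. Section \ref{algo} describes the two policies, and Section \ref{perf} states their guarantees. The lower bounds are in Section \ref{lower}. All proofs are in the appendix.

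\section{Online resource reservation with job transfers}\label{model}

We use the model of \cite{SA}. There are $N$ servers, and server $n$ holds $m_n$ resource units. Put $\cR=\prod_{n=1}^N\{1,\dots,m_n\}$ and $d=|\cR|$. In slot $t$ the administrator first reserves $A^t\in\cR$. A request vector $b^t\in\cR$ then arrives. Finally, $\delta_{n,m}$ jobs are moved from an overloaded server $n$ to a server $m$ with spare reserved units. For a reservation $a$ and a request $b$, the reservation, violation and transfer costs are
\[
C_R(a)=\sum_n f^R_n(a_n),\quad
C_V(a,b)=\sum_n f^V_n\Big(b_n-a_n-\sum_{m\ne n}\delta_{n,m}\Big),\quad
C_T(a,b)=\sum_n\sum_{m\neq n}f^T_n(\delta_{n,m}).
\]
The functions $f^R_n,f^V_n,f^T_n$ are known and nonnegative, and the transfers are chosen to minimize $C=C_V+C_T$. The aim is a small total reservation cost, with the time average of $C$ at most a threshold $v>0$. Nothing is assumed about the sequence $\{b^t\}$.

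\section{Randomized reservations and benchmarks}\label{rand}

A policy selects $P^t$ in the simplex $\mathcal P(\cR)$ as a function of $b^1,\dots,b^{t-1}$, and $A^t$ has law $P^t$. Write
\[
c(P)=\mathbb E_P[C_R(A)],\qquad g_t(P)=\mathbb E_P[C(A,b^t)]-v,\qquad \Upsilon_T=\sum_{t=1}^Tg_t(P^t).
\]
Thus $\Upsilon_T$ is the cumulative constraint violation of \cite{SA}. Let $I$ be an interval of at least $K$ slots. Its $K$-benchmark $P_*$ solves
\begin{equation}\label{lp}
\min_{P\in\mathcal P(\cR)}c(P)\quad\text{s.t.}\quad\sum_{k=t}^{t+K-1}g_k(P)\le0\ \text{ whenever }\{t,\dots,t+K-1\}\subseteq I,
\end{equation}
and the regret on $I$ is
\[
R^K_I=\sum_{t\in I}\big(c(P^t)-c(P_*)\big).
\]
For $I=\{1,\dots,T\}$ this is the regret $R^K_T$ of \cite{SA}. If some single reservation is feasible in \eqref{lp} for this interval, let $A^*_K$ be the cheapest one and put $\tilde R^K_T=\sum_{t\le T}(C_R(A^t)-C_R(A^*_K))$.

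The assumptions of \cite{SA} are in force throughout.
\begin{ass}
\begin{enumerate}
\item The costs $C_R$, $C_V$ and $C_T$ take values in $[0,\Theta]$.
\item There are a \textit{Slater} distribution $\tilde P$ and $\eta>0$ with $\mathbb E_{\tilde P}[C(A,b)]-v\le-\eta$ for all $b\in\cR$.
\end{enumerate}
\end{ass}

A pair $(\tilde P,\eta)$ can be computed in advance by linear programming. Put $G=2\Theta$, so that $g_t(P)\le G$ and $|g_t(P)-g_t(P')|\le G$. Decreasing $\eta$ if needed, we take $\eta\le G$. Let $a_0$ be a cheapest reservation and $c_0=C_R(a_0)$. Let $\gamma$ be the smallest positive value of $C_R(a)-c_0$, with $\gamma=\Theta$ if there is none. Set
\[
\sigma=\frac{50\,\Theta^2}{\gamma\eta}\ge25 .
\]

\section{Online policies over a finite set of candidates}\label{algo}

A constraint in \eqref{lp} depends only on how often each request occurs in the window. Consequently there is a set $\cV_K$ of at most $(K+1)^{d^2}$ distributions, known in advance, which contains $\tilde P$ and a $K$-benchmark for every interval and every request sequence (Lemma \ref{cand}). We call its elements \textit{candidates}. Finiteness does not by itself give regret $O(K)$. Following a candidate that turns out to be infeasible can cost order $K$, and a halving strategy would pay this amount order $\log K$ times.

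\subsection{Known window length}

The first policy works in blocks of $K$ slots. Let $F=|\cV_K|$. For a probability vector $\nu$ and a function $\varphi$ on $\cV_K$, write $\langle\nu,\varphi\rangle=\sum_P\nu(P)\varphi(P)$.

\paragraph{A common cost cap} In each block, all candidates are adjusted to a cap $\rho\in[c_0,\Theta]$. If $c(P)\le\rho$, the spare cost is spent on the Slater distribution:
\[
P^{[\rho]}=P+\frac{\rho-c(P)}{\Theta}(\tilde P-P).
\]
If $c(P)>\rho$, then $P^{[\rho]}$ is obtained by moving to $a_0$ the fraction $(c(P)-\rho)/(c(P)-c_0)$ of the mass of each reservation that costs more than $c_0$. In both cases $c(P^{[\rho]})\le\rho$. The policy can therefore shift weight among the adjusted candidates without exceeding the cap.

\paragraph{Mixing within a block} Define
\[
h(z)=\begin{cases}2e^{z/2+1}-4,&z\le-2,\\ z,&|z|\le2,\\ 2e^{z/2-1},&z\ge2,\end{cases}
\qquad
\theta_k(z)=\begin{cases}(1+\frac1{4K})^{-k},&z\ge0,\\[2pt] (1-\frac1{4K})^{-k},&z<0.\end{cases}
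\]
Given a prior $w$ and losses $\ell_1,\dots,\ell_K$ on $\cV_K$, start from $X_0=0$ and define probability vectors $q_k$ by
\begin{equation}\label{mix}
q_k(P)\propto w(P)\,\theta_k(X_{k-1}(P))\,h'(X_{k-1}(P)),\qquad
X_k(P)=X_{k-1}(P)+\frac{\langle q_k,\ell_k\rangle-\ell_k(P)}{G\sqrt K}.
\end{equation}
The vector $q_k$ does not use $\ell_k$. This is a potential-based forecaster \cite{CBL} with a prior-dependent guarantee, as in \cite{KvE}. In the spirit of \cite{EKMW}, it is designed to lose nothing when every candidate does well. We need this because a fixed overhead per block would accumulate over time.

\paragraph{Updates between blocks} Candidates that broke the budget in the last block are removed, and the others are tilted towards low cost. A small uniform weight is then restored, as in the fixed-share method \cite{HW}. The cap rises quickly and falls slowly. Overspending is repaid by playing $\tilde P$; a recovery phase with this purpose also appears in \cite{Cas}. Algorithm \ref{alg1} gives the details, with
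\[
\beta=\frac{\eta\sqrt K}{40\sigma\Theta^2},\qquad M=4\sigma^2+5,\qquad \varepsilon_j=\frac1{F(j+1)^2},\qquad\phi_j=\varepsilon_j^M .
\]

\begin{algorithm}
\caption{Capped mixing for a known window length $K$}\label{alg1}
Let $w_1$ be uniform on $\cV_K$ and $\rho_1=\Theta$. For $j=1,2,\dots$:
\begin{enumerate}
\item \textit{Recovery.} Play $P^t=\tilde P$ as long as $\Upsilon_{t-1}>-KG$.
\item \textit{Block $j$.} Run \eqref{mix} with prior $w_j$ for the next $K$ slots. If $t$ is the $k$-th of these slots, play $P^t=\sum_Pq_k(P)P^{[\rho_j]}$ and use the loss $\ell_k(P)=g_t(P^{[\rho_j]})$.
\item \textit{Update.} Let $S_j$ be the set of $P\in\cV_K$ for which the sum of $g_t(P)$ over block $j$ is at most $0$. Set
\[
\nu_j(P)\propto w_j(P)e^{-\beta c(P)}\mathbf 1\{P\in S_j\},\qquad w_{j+1}=(1-\phi_{j+1})\nu_j+\phi_{j+1}/F,
\]
\[
\rho_{j+1}=\rho_j+\big\langle\nu_j,\,(c-\rho_j)^+-\sigma^{-1}(\rho_j-c)^+\big\rangle .
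\]
\end{enumerate}
\end{algorithm}

The set $S_j$ contains $\tilde P$, so $\nu_j$ is well defined. The cap stays in $[c_0,\Theta]$, because
\begin{equation}\label{cap}
\rho_{j+1}=\big\langle\nu_j,\ \sigma^{-1}c+(1-\sigma^{-1})\max\{c,\rho_j\}\big\rangle .
\end{equation}

\subsection{Unknown window length}

Different window lengths have no common block structure, so the second policy limits instead how much its weights move. An \textit{offer} is a pair $i=(K_i,P_i)$ with $K_i\ge1$ and $P_i\in\cV_{K_i}$. Its cost is $c_i=c(P_i)$, and its \textit{scale} $s_i$ is the smallest power of two with $s_i\ge K_i$. In slot $t$, the offer is
\begin{itemize}
\item \textit{valid} if $g_k(P_i)$ has sum at most $0$ on every window of $K_i$ slots inside $\{1,\dots,t-1\}$;
\item \textit{dominated} if some valid offer $i'$ has $s_{i'}<s_i$ and $c_{i'}\le c_i$;
\item \textit{active} if it is valid, not dominated, and $s_i\le t$.
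\end{itemize}
Validity, once lost, is never regained. Hence each offer is active on an interval of slots, possibly empty. Order the offers by decreasing scale, then by increasing cost, and break the remaining ties in a fixed way. Only finitely many offers are active in a slot, and their costs are nondecreasing in this order.

Algorithm \ref{alg2} gives each offer a capacity $y_t(i)$ and fills a unit mass from the cheapest active offers. Capacities grow multiplicatively, as in fractional rent-or-buy algorithms \cite{BN}. Mass newly assigned to an offer first spends a warm-up period on $\tilde P$. Put $\Gamma=\lceil G/\eta\rceil$ and $\Lambda=2\Theta\Gamma$.

\begin{algorithm}
\caption{Cheapest-first allocation for all window lengths}\label{alg2}
Let $y_1(i)=1/\big(s_iK_i(K_i+1)|\cV_{K_i}|\big)$, and $p_t=0$ for $t\le0$. For $t=1,2,\dots$:
\begin{enumerate}
\item Give inactive offers the mass $p_t(i)=0$. Go through the active offers in order, and let $p_t(i)$ be the smaller of $y_t(i)$ and the part of the unit mass not yet assigned.
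\item Let $\lambda_t$ be the cost of the first active offer at which the cumulative capacity reaches $1$, and $\lambda_t=\Theta$ if there is none.
\item With $\hat p_t(i)=\min_{t-\Gamma s_i\le k\le t}p_k(i)$, play $P^t=\sum_i\hat p_t(i)P_i+\big(1-\sum_i\hat p_t(i)\big)\tilde P$.
\item For active $i$ set $y_{t+1}(i)=y_t(i)\big(1+(\lambda_t-c_i)^+/(\Lambda s_i)\big)$. Leave the other capacities unchanged.
\end{enumerate}
\end{algorithm}

\section{Performance analysis}\label{perf}

Neither policy uses the horizon. The three theorems of this section hold for every request sequence, and hence also for requests chosen adaptively.

\subsection{Constraint violation bound}

\begin{theo}\label{viol}
Algorithms \ref{alg1} and \ref{alg2} both satisfy $\Upsilon_T\le0$ for all $T\ge1$.
\end{theo}
\pf See Appendix \ref{pviol}.

\subsection{Regret against the $K$-benchmark}

The following is our main result.

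\begin{theo}\label{main}
For every $K\ge1$ and every interval $I=\{r,\dots,s\}$ of at least $K$ slots, Algorithm \ref{alg1} satisfies
\[
R^K_I\le3\sigma\Theta K+7\sigma^5\Theta\sqrt K\,\big(d^2\log(K+1)+2\log(r+1)\big).
\]
In particular, $\sup_{T\ge K}R^K_T=O(K)$, and $R_I^K=O(K+\sqrt K\log T)$ for $I\subseteq\{1,\dots,T\}$, with constants that depend only on $\Theta$, $\sigma$ and $d$.
\end{theo}
\pf See Appendix \ref{pmain}.

The bound in \cite{SA} applies to all window lengths in a single run. The next theorem keeps this feature at the price of one logarithm.

\begin{theo}\label{free}
For all $1\le K\le T$ simultaneously, Algorithm \ref{alg2} satisfies
\[
R^K_T\le64(d^2+5)\frac{\Theta^2}{\eta}\,K\log(K+1).
\]
\end{theo}
\pf See Appendix \ref{pfree}.

Independent draws of the reservations add a term of order $\sqrt T$ to the realized regret. Correlated draws avoid it.

\begin{coro}\label{cor}
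Suppose that the requests do not depend on the draws. For either algorithm, the reservations can be drawn online, with $A^t$ of law $P^t$, so that almost surely $\tilde R^K_T\le R^K_T+\Theta$ whenever $\tilde R^K_T$ is defined.
\end{coro}
\pf See Appendix \ref{pcor}.

\begin{rem}
Split the horizon in hindsight into $m$ intervals of at least $K$ slots, and let the benchmark be chosen separately on each. By Theorem \ref{main}, the regret against this changing benchmark is $O(m(K+\sqrt K\log T))$.
\end{rem}

\begin{rem}
The improvement concerns $K$ and $T$ for a fixed network. Our constants are large and grow with $d$, so earlier bounds can be smaller over short horizons. The general results of \cite{Lia,Br1,Br2} also allow the objective to vary over time, in which case a term $\sqrt T$ is unavoidable. As in \cite{SA}, the quantity $\Upsilon_T$ is defined through expected costs.
\end{rem}

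\section{Lower bounds on a two-server network}\label{lower}

Take $N=2$, $m_1=m_2=2$, $v=2$ and
\[
f^R_n(x)=x-1,\qquad f^V_1(x)=4x^+,\qquad f^V_2(x)=3x^+,\qquad f^T_n(x)=x^+ .
\]
The assumptions hold with $\Theta=7$, $\eta=2$ and $\tilde P$ the point mass at $(2,2)$.

\begin{theo}\label{low}
Let $1\le K\le T$ and $\bar R,\bar V\ge0$. Consider any policy for this network, which may know $K$ and $T$.
\begin{enumerate}
\item If $R^K_T\le\bar R$ and $\Upsilon_T\le\bar V$ for all request sequences, then $4\bar R+\bar V\ge K/4$.
\item Suppose that, for all request sequences, $R^K_I\le\bar R$ on every interval $I\subseteq\{1,\dots,T\}$ of at least $K$ slots, and $\Upsilon_t\le\bar V$ for all $t\le T$. Then $\bar R+\bar V\ge\kappa(K+\sqrt K\log T)$, where $\kappa>0$ is an absolute constant.
\end{enumerate}
\end{theo}
\pf See Appendix \ref{plow}.

The first part adapts the two-scenario argument of \cite{MTY}. Together, the two parts show that both rates in Theorem \ref{main} are optimal for all $K\le T$.

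\section{Conclusion}

For the reservation problem of \cite{SA}, the optimal worst-case regret with no violation has order $K$ from the first slot and order $K+\sqrt K\log T$ over all intervals. Two questions remain open. We do not know whether the factor $\log(K+1)$ in Theorem \ref{free} is needed when $K$ is unknown. Moreover, both policies enumerate the candidates, which is impractical unless $d$ is small. It would be useful to reach the same rates in time polynomial in $d$, and to find the best dependence of the regret on $d$.

\appendix

\subsection{Technical results}

\begin{lem}\label{cand}
There is a set $\cV_K\subseteq\mathcal P(\cR)$ with $|\cV_K|\le(K+1)^{d^2}$ that contains $\tilde P$ and a solution of \eqref{lp} for every interval and every request sequence.
\end{lem}
\pf Consider the equations $P(a)=0$ for $a\in\cR$, and $\sum_bn_b\mathbb E_P[C(A,b)]=Kv$ for nonnegative integer vectors $(n_b)_{b\in\cR}$ with sum $K$. There are at most $d+(K+1)^{d-1}\le(K+1)^d$ of them. Let $\cV_K$ consist of $\tilde P$ and of all distributions that are the unique solution of $\sum_aP(a)=1$ together with $d-1$ of these equations. Then $|\cV_K|\le1+(K+1)^{d(d-1)}\le(K+1)^{d^2}$. The feasible polytope of \eqref{lp} contains $\tilde P$, so it has an optimal vertex, and each of its vertices lies in $\cV_K$. \carre

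\begin{lem}\label{block}
Let $w$ have full support, and let each $\ell_k$ take values in an interval of length $G$. For the rule \eqref{mix}, put $Y=\sum_{k=1}^K\langle q_k,\ell_k\rangle$ and $L=\sum_{k=1}^K\ell_k$. Then, for every probability vector $\nu$,
\[
Y\le10G\sqrt K\,\KL(\nu\|w)+\big\langle\nu,\max\{5L,L/5\}\big\rangle .
\]
\end{lem}
\pf The derivative $h'$ is positive and locally Lipschitz. We first check that $h''\le|h(z)|/2$ almost everywhere on $[z-1,z+1]$. If $|z|\le1$, then $h''=0$ there. If $z\le-1$, then $h''\le1/2$ there and $|h(z)|\ge1$. If $z\ge1$, then $h''\le e^{(z-1)/2}/2\le h(z)/2$ there. Hence
\[
h(z+x)\le h(z)+h'(z)x+\frac{|h(z)|}{4K}\qquad\text{for }|x|\le K^{-1/2}.
\]
Let $\Phi_k=\theta_kh$. Since $h(z)$ has the sign of $z$, the function $\Phi_k$ is the minimum of $(1+\frac1{4K})^{-k}h$ and $(1-\frac1{4K})^{-k}h$. For $|x|\le K^{-1/2}$ it follows that
\[
\Phi_k(z+x)\le\theta_k(z)h(z+x)\le\Phi_{k-1}(z)+\theta_k(z)h'(z)x .
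\]
Take $z=X_{k-1}(P)$ and $x=X_k(P)-X_{k-1}(P)$, and average under $w$. The linear term vanishes by the choice of $q_k$. By induction, $\langle w,\Phi_K(X_K)\rangle\le0$. Both values of $\theta_K$ lie in $[3/4,4/3]$, so their ratio is below $2$, and
\begin{equation}\label{pot}
\big\langle w,\min\{h,2h\}(X_K)\big\rangle\le0 .
\end{equation}

Put $\psi(z)=\min\{z/10,z/2\}$. We claim that $e^{\psi}\le1+\frac18\min\{h,2h\}$. On $[0,2]$ and on $[-2,0]$ this follows by convexity from $e^{1/5}\le5/4$ and $e^{-1}\le1/2$. On $[2,\infty)$ it follows by comparing derivatives, since $e^{z/10}/10\le e^{z/2-1}/8$. For $z\le-2$ the right side equals $\frac e2e^{z/2}$.

Thus \eqref{pot} gives $\langle w,e^{\psi(X_K)}\rangle\le1$, and Jensen's inequality gives $\langle\nu,\psi(X_K)\rangle\le\KL(\nu\|w)$. Now $X_K=(Y-L)/(G\sqrt K)$, and $\psi$ is positively homogeneous and superadditive. Therefore
\[
\psi(Y)\le G\sqrt K\,\KL(\nu\|w)+\langle\nu,-\psi(-L)\rangle .
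\]
Apply $\psi^{-1}(x)=\max\{10x,2x\}$, which is increasing, positively homogeneous and subadditive. Since $\psi^{-1}(-\psi(-x))=\max\{5x,x/5\}$, the lemma follows. \carre

\medskip
The next lemma concerns the weights of Algorithm \ref{alg1}. It bounds the changes of the weights, and the excess cost of expensive candidates, by the savings made on cheap ones. Write $D_j=\KL(\nu_j\|w_j)$.

\begin{lem}\label{weights}
Let $J=\{j_0,\dots,j_1\}$, and let $P_*\in S_j$ for all $j\in J$. Put $u=c(P_*)$, $B=\log(2F/\phi_{j_0})$ and
\[
\pi_j^+=\langle\nu_j,(c-u)^+\rangle,\qquad\pi^-_j=\langle\nu_j,(u-c)^+\rangle,\qquad\Pi^\pm=\sum_{j\in J}\pi_j^\pm .
\]
Then
\[
\sum_{j\in J}D_j\le B+\beta\Pi^-\qquad\text{and}\qquad\Pi^+\le\Theta+\frac{2B}\beta+\frac{\Pi^-}{2\sigma^2}.
\]
\end{lem}
\pf We use repeatedly that $w_j\ge\phi_j/F$, that $w_j\ge(1-\phi_j)\nu_{j-1}$ for $j\ge2$, and that
\[
\prod_{j\ge1}(1-\phi_j)\ge\prod_{j\ge1}(1-\varepsilon_j)\ge\prod_{k\ge2}(1-k^{-2})=\tfrac12 .
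\]
The function $\log(\nu_j/w_j)+\beta c$ is constant on $S_j$. Its value at $P_*$ thus equals its mean under $\nu_j$, that is,
\begin{equation}\label{ident}
\log\frac{\nu_j(P_*)}{w_j(P_*)}=D_j+\beta\pi_j^+-\beta\pi_j^- .
\end{equation}
The sum of the left side over $J$ is at most $\log(2/w_{j_0}(P_*))\le B$. This proves the first inequality.

For the second, let $H=\{P\in\cV_K:c(P)\ge u\}$, $Q(w)=w(H)/w(P_*)\ge1$, and $l_j=\log(1/\varepsilon_j)\ge\log(4F)$. Dropping the candidates outside $S_j$ and using Jensen's inequality, we get
\begin{equation}\label{ratio}
Q(w_j)\ge Q(\nu_j)\big\langle\nu_j(\cdot\,|H),e^{\beta(c-u)}\big\rangle\ge Q(\nu_j)e^{\beta\pi_j^+}.
\end{equation}
Call a block $j\in J$ with $j>j_0$ \textit{light} if $w_j(H)\le\phi_j/\varepsilon_j$. A light block has $Q(w_j)\le F/\varepsilon_j$. If $j>j_0$ is not light, then $w_j(H)\le(1-\phi_j)\nu_{j-1}(H)+\varepsilon_jw_j(H)$, and so $Q(w_j)\le Q(\nu_{j-1})/(1-\varepsilon_j)$.

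Cut $J$ into \textit{runs}, starting a new run at each light block. If $\tau'$ lies in the run that starts at $\tau$, the last inequality and \eqref{ratio} give
\begin{equation}\label{run}
\log Q(\nu_{\tau'})+\beta\sum_{j=\tau}^{\tau'}\pi_j^+\le\log(2Q(w_\tau))\le\begin{cases}B,&\tau=j_0,\\2l_\tau,&\tau>j_0.\end{cases}
\end{equation}
Call $j$ \textit{heavy} if $\nu_j(H)\ge\varepsilon_j$. The blocks that are not heavy contribute at most $\Theta\sum_j\varepsilon_j\le\Theta$ to $\Pi^+$. Among the runs after the first, consider those that contain a heavy block. Let $\tau_1<\dots<\tau_k$ be their first blocks, and choose a heavy block $\tau_i'$ in each. By \eqref{run},
\begin{equation}\label{plus}
\beta\Pi^+\le\beta\Theta+B+2\sum_{i=1}^kl_{\tau_i}.
\end{equation}

It remains to charge these runs to $\Pi^-$. Since $\tau_i$ is light, $\log w_{\tau_i}(P_*)\le-(M-1)l_{\tau_i}$. By \eqref{ident}, $\nu_j(P_*)\ge w_j(P_*)e^{-\beta\pi_j^-}$. Following the weight of $P_*$ from $j_0$ to $\tau_1$ therefore gives
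\[
\beta\sum_{j_0\le j<\tau_1}\pi_j^-\ge(M-1)l_{\tau_1}-B .
\]
For $i\ge2$, heaviness and \eqref{run} give $\log\nu_{\tau'_{i-1}}(P_*)\ge-l_{\tau'_{i-1}}-2l_{\tau_{i-1}}\ge-3l_{\tau_i}$. Following the weight from $\tau'_{i-1}$ to $\tau_i$ gives
\[
\beta\sum_{\tau'_{i-1}<j<\tau_i}\pi_j^-\ge(M-4)l_{\tau_i}-\log2\ge(M-5)l_{\tau_i}.
\]
The ranges of these sums are disjoint and $M-5=4\sigma^2$. Hence $4\sigma^2\sum_il_{\tau_i}\le B+\beta\Pi^-$. Substituting this in \eqref{plus} finishes the proof. \carre

\subsection{Proof of Theorem \ref{viol}}\label{pviol}

In Algorithm \ref{alg1}, a recovery slot decreases $\Upsilon$. A block starts with $\Upsilon\le-KG$, and each of its $K$ slots adds at most $G$. Thus $\Upsilon_T\le0$.

For Algorithm \ref{alg2}, the Slater condition gives
\begin{equation}\label{layer}
\Upsilon_T\le\sum_i\sum_{t=1}^T\Big(\hat p_t(i)g_t(P_i)-\eta\big(p_t(i)-\hat p_t(i)\big)\Big).
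\end{equation}
Fix $i$ and a level $x\in(0,1)$. A \textit{spell} is a maximal interval of $\{1,\dots,T\}$ on which $p_t(i)>x$. Its \textit{warm-up} consists of its first $\Gamma s_i$ slots, or of the whole spell if the spell is shorter. Then $\hat p_t(i)>x$ exactly when $t$ lies in a spell but not in its warm-up. The $i$-th term of \eqref{layer} is therefore an integral over $x$ of a sum over spells, in which a warm-up slot counts $-\eta$ and a later slot counts $g_t(P_i)$.

Suppose that a spell extends beyond its warm-up and ends at slot $t$. Its warm-up contributes $-\eta\Gamma s_i\le-K_iG$. The later slots before $t$ split into windows of length $K_i$ and at most $K_i-1$ further slots. Each window contributes at most $0$, since $i$ is valid at $t$. The further slots and slot $t$ contribute at most $K_iG$. Every spell thus contributes at most $0$. \carre

\subsection{Proof of Theorem \ref{main}}\label{pmain}

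Let $P_*\in\cV_K$ solve \eqref{lp}, and let $J=\{j_0,\dots,j_1\}$ index the blocks contained in $I$. Each is a window of length $K$, so $P_*\in S_j$ for $j\in J$. We use the notation of Lemma \ref{weights}. All blocks before $j_0$ start before slot $r$, so $j_0\le r$. If $J$ is empty, the argument applies with empty sums and $B=0$.

\paragraph*{Violation in a block} If $c(P)>\rho$, the mass moved in forming $P^{[\rho]}$ is at most $(c(P)-\rho)/\gamma$, because $\gamma P(C_R>c_0)\le c(P)-c_0$. For $P\in S_j$, the total loss in block $j$ therefore satisfies
\[
L(P)\le\frac{KG}\gamma(c(P)-\rho_j)^+-\frac{K\eta}\Theta(\rho_j-c(P))^+ .
\]
Let $Y_j$ be the sum of $g_t(P^t)$ over block $j$. Apply Lemma \ref{block} with $\nu=\nu_j$. Since $\eta/(5\Theta)=5G/(\gamma\sigma)$, the update of the cap gives
\[
Y_j\le10G\sqrt K\,D_j+\frac{5GK}\gamma(\rho_{j+1}-\rho_j).
\]
By the definitions of $\beta$ and $\sigma$, this is the same as
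\begin{equation}\label{Yj}
\frac\Theta\eta Y_j\le\frac K{2\sigma\beta}D_j+\frac{\sigma K}5(\rho_{j+1}-\rho_j).
\end{equation}

\paragraph*{Recovery slots} Suppose that $I$ contains $n\ge1$ recovery slots, the first being $t'$ and the last $t''$. The blocks between them form a set $J'\subseteq J$ of consecutive indices. Since $\Upsilon_{t'-1}\le0$,
\[
-KG<\Upsilon_{t''-1}\le-(n-1)\eta+\sum_{j\in J'}Y_j .
\]
Sum \eqref{Yj} over $J'$. The caps telescope and $D_j\ge0$, so Lemma \ref{weights} yields
\begin{equation}\label{rec}
\Theta n\le\Theta+\frac{2\Theta^2K}\eta+\frac{\sigma\Theta K}5+\frac{KB}{2\sigma\beta}+\frac{K\Pi^-}{2\sigma}.
\end{equation}
This also holds if $n=0$.

\paragraph*{Cost of the blocks} Put $z_j=\rho_j-u$. We have $\max\{c,\rho_j\}-u\le(c-u)^++z_j^+$, so \eqref{cap} gives
\begin{equation}\label{z}
z_{j+1}\le(1-\sigma^{-1})z_j^++\pi_j^+-\sigma^{-1}\pi_j^- .
\end{equation}
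In particular $z_{j+1}^+\le(1-\sigma^{-1})z_j^++\pi_j^+$, whence $\sum_{j\in J}z_j^+\le\sigma(\Theta+\Pi^+)$. Now sum \eqref{z} over $J$ and use $z_{j_0}-z_{j_1+1}\le\Theta$. With Lemma \ref{weights}, we obtain
\begin{equation}\label{cost}
\sum_{j\in J}z_j\le\sigma(\Theta+\Pi^+)-\frac{\Pi^-}\sigma\le2\sigma\Theta+\frac{2\sigma B}\beta-\frac{\Pi^-}{2\sigma}.
\end{equation}

\paragraph*{Conclusion} The interval $I$ consists of the blocks in $J$, the recovery slots, and at most two partial blocks. In block $j$ we have $c(P^t)\le\rho_j$. Hence $R_I^K\le2K\Theta+\Theta n+K\sum_{j\in J}z_j$. The terms in $\Pi^-$ from \eqref{rec} and \eqref{cost} cancel, and
\[
R^K_I\le\Big(3+\frac{2\Theta}\eta+\frac{11\sigma}5\Big)\Theta K+\Big(2\sigma+\frac1{2\sigma}\Big)\frac{KB}\beta .
\]
The first bracket is at most $3\sigma$, since $\sigma\ge25$ and $2\Theta/\eta\le\sigma/25$. Moreover,
\[
\frac K\beta=\frac45\sigma^2\gamma\sqrt K\le\frac45\sigma^2\Theta\sqrt K,\qquad B\le(4\sigma^2+6)\log\big(F(r+1)^2\big).
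\]
The second term is thus at most $7\sigma^5\Theta\sqrt K\log(F(r+1)^2)$. Lemma \ref{cand} completes the proof. \carre

\subsection{Proof of Theorem \ref{free}}\label{pfree}

\paragraph*{Cost of the warm-ups} Let $\bar y_t(i)$ equal $y_t(i)$ if $i$ is active at $t$ and $0$ otherwise, with $\bar y_0=0$. Then $p_t$ is the greedy filling of the capacities $\bar y_t$ in a fixed order. Pass from $\bar y_{t-1}$ to $\bar y_t$ one coordinate at a time. Raising the capacity of $i$ by $\delta$ can increase only the mass of $i$, and by at most $\delta$. Lowering it by $\delta$ can increase only the masses of later offers, by at most $\delta$ in total, and these offers have scale at most $s_i$. Each sequence $\bar y_t(i)$ is nondecreasing until it drops to $0$ for good, if it ever does. Therefore
\[
\sum_{t\le T}\sum_is_i\big(p_t(i)-p_{t-1}(i)\big)^+\le\sum_{t\le T}\sum_is_i|\bar y_t(i)-\bar y_{t-1}(i)|\le2\sum_is_iy_{T+1}(i).
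\]
The number of spells of $i$, as defined in Appendix \ref{pviol}, has integral $\sum_{t\le T}(p_t(i)-p_{t-1}(i))^+$ over the levels. Each warm-up has at most $\Gamma s_i$ slots, so
\begin{equation}\label{warm}
\Theta\sum_{t\le T}\sum_i\big(p_t(i)-\hat p_t(i)\big)\le\Lambda\sum_is_iy_{T+1}(i).
\end{equation}

\paragraph*{Total cost} An offer with $p_t(i)>0$ has $c_i\le\lambda_t$. An active offer with $c_i<\lambda_t$ has $p_t(i)=y_t(i)<1$. If some mass is unassigned, then $\lambda_t=\Theta$. Hence
\[
\sum_ip_t(i)c_i+\Big(1-\sum_ip_t(i)\Big)\Theta=\lambda_t-\sum_i\bar y_t(i)(\lambda_t-c_i)^+=\lambda_t-\Lambda\sum_is_i\big(y_{t+1}(i)-y_t(i)\big).
\]
The cost $c(P^t)$ exceeds the left side by at most $\Theta\sum_i(p_t(i)-\hat p_t(i))$. Sum over $t$, and use \eqref{warm} and $\sum_is_iy_1(i)=1$. This gives
\begin{equation}\label{price}
\sum_{t\le T}c(P^t)\le\sum_{t\le T}\lambda_t+\Lambda .
\end{equation}

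\paragraph*{Comparison with the benchmark} A capacity grows only while it is below $1$, and then by a factor at most $3/2$. It therefore stays below $2$. Since $\log(1+x)\ge x/2$ on $[0,1]$, Lemma \ref{cand} and $s_i<2K_i$ give
\begin{equation}\label{grow}
\sum_{t:\ i\text{ active}}(\lambda_t-c_i)^+\le2\Lambda s_i\log\frac2{y_1(i)}\le2\Lambda s_i(d^2+4)\log(K_i+1).
\end{equation}
Let $P_*\in\cV_K$ be a $K$-benchmark for $\{1,\dots,T\}$. Put $i_0=(K,P_*)$ and $T_0=T$. Given an offer $i_k$ that is valid in all slots up to $T_k$, let $T_{k+1}$ be the last slot $t\le T_k$ at which it is dominated, and let $i_{k+1}$ dominate it there. Then $i_{k+1}$ is valid up to $T_{k+1}$. If there is no such slot, put $T_{k+1}=0$ and stop.

The scale is at least halved at each step, so the chain is finite and $\sum_ks_{i_k}\le4K$. All its offers have cost at most $c(P_*)$ and window length at most $K$. The offer $i_k$ is active in every slot $t\ge2K$ with $T_{k+1}<t\le T_k$. By \eqref{price} and \eqref{grow},
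\[
R^K_T\le\Lambda+2K\Theta+8\Lambda K(d^2+4)\log(K+1)\le8\Lambda K(d^2+5)\log(K+1).
\]
Finally $\Lambda\le8\Theta^2/\eta$, since $\eta\le G$. \carre

\subsection{Proof of Corollary \ref{cor}}\label{pcor}

We use the standard device of coupling two summands in opposite order. For fixed requests, the $P^t$ are deterministic. Put $W_t=\sum_{k\le t}(C_R(A^k)-c(P^k))$. The law of $W_{t-1}$ has finite support and can be computed before slot $t$. Draw $U_t$ uniformly from the jump interval of its distribution function at the observed value. Then $U_t$ is uniform on $(0,1)$, and $W_{t-1}$ is almost surely a nondecreasing function of $U_t$. List the reservations by decreasing cost, and let $A^t$ be the $U_t$-quantile of $P^t$ in this order.

The sum of a nondecreasing and a nonincreasing function has oscillation at most the larger of their two oscillations. By induction, the support of $W_t$ has diameter at most $\Theta$. Its mean is $0$, so $|W_t|\le\Theta$ almost surely. The corollary follows since $c(P_*)\le C_R(A_K^*)$. \carre

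\subsection{Proof of Theorem \ref{low}}\label{plow}

All quantities are linear in $P^t$. A policy that chooses $P^t$ at random, and meets the bounds in expectation, can therefore be replaced by its mean. With $b'=(2,1)$ and $b''=(1,2)$, the costs are
\[
\begin{array}{c|cccc}
a&(1,1)&(2,1)&(1,2)&(2,2)\\\hline
C_R(a)&0&1&1&2\\
C(a,b')&4&0&1&0\\
C(a,b'')&3&1&0&0
\end{array}
\]
and the request $(1,1)$ gives $C=0$ for every reservation. The equal mixture of the reservations $(1,1)$ and $(2,1)$ costs $1/2$ and meets the budget exactly under both $b'$ and $b''$. Put $Z_t=3(c(P^t)-\frac12)+g_t(P^t)$. For requests in $\{b',b''\}$ we thus have
\begin{equation}\label{Z}
\sum_{k\le t}Z_k\le3R^K_t+\Upsilon_t\qquad(t\ge K).
\end{equation}
The table shows two more facts. If $b^t=b'$, then $Z_t\ge\frac12-c(P^t)$. If $b^t$ is uniform on $\{b',b''\}$ and independent of the past, then $Z_t$ has nonnegative conditional mean.

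\paragraph*{Part 1} Let $n=\lfloor K/2\rfloor+1\le K$. First let the requests be $n-1$ copies of $b'$, followed by $(1,1)$ in all later slots. The reservation $(1,1)$ is feasible, since $4(n-1)\le2K$. Hence $\sum_{t\le n}c(P^t)\le\bar R$.

Next let the requests be $n$ copies of $b'$, followed by independent uniform draws from $\{b',b''\}$. The first $n$ decisions are the same as before. Taking expectations in \eqref{Z} at $t=T$ gives $3\bar R+\bar V\ge n/2-\bar R$, which proves the claim.

\paragraph*{Part 2} We have $\sqrt K\log T\le K+\sqrt K\log(T/K)$. By Part 1, it suffices to prove a lower bound of order $\sqrt K\log(T/K)$ when $T/K$ exceeds a large absolute constant.

Draw all requests independently and uniformly from $\{b',b''\}$. Let $E=3\bar R+\bar V$, which is positive by Part 1. The process $E-\sum_{k\le t}Z_k$ is a supermartingale starting at $E$, and it is nonnegative for $K\le t\le T$ by \eqref{Z}. By the maximal inequality for nonnegative supermartingales, with probability at least $1/2$,
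\begin{equation}\label{ville}
\sum_{k\le t}Z_k>-E\qquad\text{for all }K\le t\le T .
\end{equation}

Let $\xi_t=1$ if $b^t=b''$ and $\xi_t=-1$ otherwise. Cut time into \textit{chunks} of $l=\lceil K/2\rceil$ slots. Call a chunk \textit{good} if $\xi$ has sum at least $\sqrt l$ on it, and sum at least $-\sqrt l/3$ on each of its prefixes and suffixes. For each $l$, a chunk is good with positive probability. It is good whenever the rescaled walk stays within $1/6$ of the path $x\mapsto2x$ on $[0,1]$. This open set of paths has positive Wiener measure. By Donsker's theorem, there is thus an absolute constant $p\in(0,1)$ such that a chunk is good with probability at least $p$, for every $l$.

Let $m=\lfloor\log(T/K)/(2\log(1/p))\rfloor$, so that $p^m\ge\sqrt{K/T}$. Group the chunks into consecutive segments of $m$ chunks. At least $\lfloor T/(mK)\rfloor$ segments fit in the horizon. For large $T/K$ we have $m\ge2$, and the probability that no segment is entirely good is at most
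\[
\exp\Big(-\lfloor T/(mK)\rfloor\sqrt{K/T}\Big)<\tfrac12 .
\]
Fix a request sequence that satisfies \eqref{ville} and has an entirely good segment $I=\{r,\dots,s\}$.

Since $K\ge2l-1$, a window of $K$ slots in $I$ consists of at least one full chunk, at most one suffix and at most one prefix. The sum of $\xi$ on it is at least $\sqrt l/3$. The frequency of $b'$ in the window is thus at most $\frac12-\epsilon$, where $\epsilon=\sqrt l/(6K)$.

Reserve $(1,2)$ with probability $y=\frac12-\frac\epsilon3$, and $(1,1)$ otherwise. The expected value of $C$ is then $4-3y$ under $b'$ and $3-3y$ under $b''$, so its average over each window in $I$ is at most $2$. The benchmark of $I$ therefore costs at most $y$, and
\[
\sum_{t\in I}\big(c(P^t)-\tfrac12\big)\le\bar R-\frac{\epsilon|I|}3 .
\]
Also $\sum_{t<r}(c(P^t)-\frac12)\le\bar R$, because $r-1$ is either $0$ or at least $K$. Hence $\sum_{t\le s}Z_t\le6\bar R+\bar V-\epsilon|I|$. Comparing with \eqref{ville},
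\[
9\bar R+2\bar V>\epsilon|I|=\frac{m\,l^{3/2}}{6K}\ge\frac{m\sqrt K}{17}.
\]
Since $m$ has order $\log(T/K)$, the proof is complete. \carre

\begin{thebibliography}{99}
\bibitem{MTY} S. Mannor, J. N. Tsitsiklis, and J. Y. Yu, Online learning with sample path constraints, Journal of Machine Learning Research 10, 569--590, 2009.
\bibitem{NY} M. J. Neely and H. Yu, Online convex optimization with time-varying constraints, arXiv:1702.04783, 2017.
\bibitem{SV} A. Sinha and R. Vaze, Optimal algorithms for online convex optimization with adversarial constraints, NeurIPS, 2024.
\bibitem{Lia} N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos, Cautious regret minimization: Online optimization with long-term budget constraints, ICML, 3944--3952, 2019.
\bibitem{SA} A. Sid-Ali, I. Lambadaris, Y. Q. Zhao, G. Shaikhet, and S. Kheradmand, Online optimization for randomized network resource allocation with long-term constraints, arXiv:2305.15558, 2023.
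\bibitem{SA2} A. Sid-Ali, A. Asgharnia, I. Lambadaris, Y. Q. Zhao, and G. Shaikhet, Online optimization for randomized network resource allocation with long-term constraints, arXiv:2612.33280, 2026.
\bibitem{Br1} M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, A new benchmark for online learning with budget-balancing constraints, arXiv:2503.14796, 2025.
\bibitem{Br2} M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue, Optimally pacing budget spending and learning, arXiv:2610.11074, 2026.
\bibitem{SC} D. Sarkar and A. Chakrabartty, Nested convex-body chasing for online optimization with evolving feasible sets, arXiv:2608.29074, 2026.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.
\bibitem{KvE} W. M. Koolen and T. van Erven, Second-order quantile methods for experts and combinatorial games, COLT, 2015.
\bibitem{EKMW} E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, Regret to the best vs. regret to the average, Machine Learning 72, 21--37, 2008.
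\bibitem{HW} M. Herbster and M. K. Warmuth, Tracking the best expert, Machine Learning 32, 151--178, 1998.
\bibitem{Cas} M. Castiglioni, A. Celli, A. Marchesi, G. Romano, and N. Gatti, A unifying framework for online optimization with long-term constraints, arXiv:2209.07454, 2022.
\bibitem{BN} N. Buchbinder and J. Naor, The design of competitive online algorithms via a primal-dual approach, Foundations and Trends in Theoretical Computer Science 3, 93--263, 2009.
\end{thebibliography}

\end{document}
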